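\documentclass[a4paper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}

\begin{document}

\title{The smallest exclusion zone for adaptive confidence bands in fixed design regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence band can be honest and adapt, in expected diameter, to two Hölder balls
$\Sigma(s)\subset\Sigma(r)$ only if part of $\Sigma(r)$ is excluded. We determine how small this part can be
in Gaussian regression on the grid $i/n$. Its shape is arbitrary, and its volume is measured by the uniform law
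on the wavelet coefficients, or by a similar product law. For the usual sup-norm exclusion zone, minus the
logarithm of the volume has order $(n/\log n)^{1/(2r+1)}$. For $r\geq 1/4$ the best possible order is
$(n^2/\log n)^{1/(4r+1)}$. We find the exact asymptotics, which agree with those of the white noise model and are
attained by separation in a Hilbert seminorm. For $r<1/4$ the best order is $n\log n$ if the variance is known
and $n$ if it is not. Both are smaller than in white noise.
\end{abstract}

\section{Introduction}

The data are
\begin{equation}
\label{model}
Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\qquad 1\leq i\leq n,
\end{equation}
with independent $\mathcal N(0,\sigma^2)$ errors, and $P_{f,\sigma}$ denotes their law. The noise level lies in a
given interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. We call the variance \emph{known} if $\sigma_-=\sigma_+$
and \emph{unknown} otherwise.

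Fix $0<r<s$, $B>0$ and $0<\alpha<1$. Let $\phi_m$ ($0\leq m<2^{j_0}$) and $\psi_{jm}$ ($j\geq j_0$,
$0\leq m<2^j$) be a Cohen--Daubechies--Vial basis \cite{CDV} of $L^2([0,1])$ with regularity larger than
$\max(s,1)$. The Hölder ball of order $t$ is the set of continuous functions
\[
\Sigma(t)=\Big\{f:\ |\langle f,\phi_m\rangle|\leq B,\ \ |\langle f,\psi_{jm}\rangle|\leq B2^{-j(t+1/2)}
\text{ for all }j,m\Big\},
\]
and its sup-norm estimation rate is $r_n(t)=(\log n/n)^{t/(2t+1)}$. A band $C_n$ is a family of data-dependent
intervals indexed by $[0,1]$. Its diameter $|C_n|$ is the supremum of their lengths. We take $|C_n|$ to be
measurable, and the event $\{f\in C_n\}$ to be jointly measurable in $f$ and the data.

\begin{definition}[Admissible models]
A sequence of Borel sets $\Sigma(s)\subset\Pn\subset\Sigma(r)$ is admissible if there are bands $C_n$ which are honest,
\begin{equation}
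\label{honest}
\liminf_n\ \inf_{f\in\Pn,\,\sigma}P_{f,\sigma}(f\in C_n)\geq 1-\alpha,
\end{equation}
and adaptive: for some constant $L$ and all large $n$,
\begin{equation}
\label{adapt}
\sup_{f\in\Sigma(s),\,\sigma}E_{f,\sigma}|C_n|\leq Lr_n(s),\qquad
\sup_{f\in\Pn,\,\sigma}E_{f,\sigma}|C_n|\leq Lr_n(r).
\end{equation}
\end{definition}

It has been known since Low \cite{Low} that the whole of $\Sigma(r)$ cannot be kept. In density estimation,
Hoffmann and Nickl \cite{HN} proposed the models
\begin{equation}
\label{sep}
\Pn=\Sigma(s)\cup\Big\{f\in\Sigma(r):\ \inf_{g\in\Sigma(s)}\mathbb F(f,g)\geq\rho_n\Big\}
\end{equation}
and studied them for $\mathbb F(f,g)=\|f-g\|_\infty$. Massé and Meiniel \cite{MM} carried this over to
\eqref{model} with known variance. They proved that $\rho_n=\lambda r_n(r)$ is admissible for large $\lambda$,
and that no smaller order is when $r>1/2$ and $\alpha<1/2$.

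These results give the best radius for an exclusion zone of prescribed shape. The purpose of the construction,
however, is to keep as much of $\Sigma(r)$ as possible. Hoffmann and Nickl close their introduction by asking
which functional $\mathbb F$ is optimal. They regard the sup-norm as the natural candidate for bands, and leave
open how to make this precise. We compare models by the measure which is already used to argue that excluded sets
are negligible, see \cite[Proposition 4]{HN} and \cite[Proposition 2.3]{Bull}.

\begin{definition}[Volume]
Fix an even probability density $p$ on $[-1,1]$, bounded away from $0$ and $\infty$. Let $\Pi_t$ be the law of
\[
B\sum_m U_m\phi_m+B\sum_{j,m}2^{-j(t+1/2)}U_{jm}\psi_{jm},
\]
where the $U$'s are independent with density $p$, and write $\Pi=\Pi_r$. The exponent of a model is
\[
\Ex(\Pn)=-\log\Pi\big(\Sigma(r)\setminus\Pn\big).
\]
\end{definition}

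The main example is $p=1/2$, for which $\Pi$ is the uniform law on the cube $\Sigma(r)$. A larger model has a
larger exponent. For the sup-norm we have the following benchmark, proved in Section~\ref{volumes}.

\begin{proposition}
\label{crown}
Let $\Pn$ be given by \eqref{sep} with $\mathbb F(f,g)=\|f-g\|_\infty$. If $0<\rho_n\to0$, then $\Ex(\Pn)$ is of
exact order $\rho_n^{-1/r}$. If $\Pn$ is admissible, then $\Ex(\Pn)=O(n^{1/(2r+1)})$.
\end{proposition}

We maximise the exponent over all admissible models, whether or not they have the form \eqref{sep}. The orders of
magnitude are as follows, and do not depend on $p$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
 & $r\geq1/4$ & $r<1/4$\\ \hline
sup-norm separation, $\rho_n=\lambda r_n(r)$ & $(n/\log n)^{1/(2r+1)}$ & $(n/\log n)^{1/(2r+1)}$\\
best model, known variance & $(n^2/\log n)^{1/(4r+1)}$ & $n\log n$\\
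best model, unknown variance & $(n^2/\log n)^{1/(4r+1)}$ & $n$\\
best model, white noise & $(n^2/\log n)^{1/(4r+1)}$ & $(n^2/\log n)^{1/(4r+1)}$
\end{tabular}
\end{center}
In the last three rows we obtain exact asymptotics, except for the entry $n$, where we only obtain the order.
By this criterion the sup-norm is never optimal: its exponent is too small by a power of $n$. The table also
shows when the grid and the knowledge of the variance matter. Asymptotic equivalence with white noise stops at
smoothness $1/2$ \cite{BL,BZ}, but the white noise answer stays correct down to $r=1/4$, and no further.

Other work restricts the model by self-similarity, see Giné and Nickl \cite{GN}, Bull \cite{Bull}, Patschkowski
and Rohde \cite{PR} and Armstrong \cite{Arm}. Separation in $L^2$ or $L^p$ has been studied for confidence balls
in the same norm by Bull and Nickl \cite{BN}, Carpentier \cite{Car} and Aronow and Lopatto \cite{AL}. We know of
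no earlier determination of the smallest excluded volume.

Several of our tools are borrowed. The passage between bands and tests follows \cite{HN,MM}. Matching a weighted
chi-square test with a product prior is the method of Ermakov \cite{Erm} and of Ingster and Suslina \cite{IS}.
That adaptation in expectation forces polynomially small error probabilities goes back to Lepski \cite{Lep}, and
the resolution $(n^2/\log n)^{1/(4r+1)}$ arises for this reason in the work of Efromovich and Low \cite{EL} on
quadratic functionals. The index $1/4$ is familiar from testing in regression \cite{BHL}, and the effect of an
unknown variance from confidence balls \cite{Bar}. Hiding a rough mean in the noise by matching moments is taken
from Wang, Brown, Cai and Levine \cite{WBCL}.

\medskip
Throughout, $c$ and $C$ are positive constants which do not depend on $n$, $f$, $\sigma$ or $t\in[r,s]$, and
$\simeq$ denotes equality up to such constants. Inequalities are meant for large $n$. We put
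\[
b_j=B2^{-j(r+1/2)},\qquad e_j(f)=\sum_m\langle f,\psi_{jm}\rangle^2,\qquad
\gamma=\frac{s}{2s+1}-\frac{r}{2r+1}.
\]
A bold letter is the vector of values on the grid, $\bff=(f(x_i))_{i\leq n}$. We write $|y|$ for the Euclidean
norm, and $\|A\|$, $\|A\|_F$ for the operator and Frobenius norms. For $y\in\mathbb R^n$, $Qy$ is the function
equal to $y_i$ on $((i-1)/n,i/n]$, so that $\sqrt n\,Q$ is an isometry into $L^2$.

We need the following standard properties of the basis \cite{CDV,GNbook}. The $\psi_{jm}$ of level $j$ are
supported in intervals of length at most $C2^{-j}$ with bounded overlap, and $\|\psi_{jm}\|_\infty\simeq2^{j/2}$.
The span $\mathcal V_j$ of the $\phi_m$ and of the wavelets of level less than $j$ contains the constants. It has
an orthonormal basis $(\phi_{jm})_m$ with the same support and size properties, and $\|g'\|_2\leq C2^j\|g\|_2$
on $\mathcal V_j$. Finally, with $\bar t=\min(t,1/2)$, every $f\in\Sigma(t)$, $r\leq t\leq s$, satisfies
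\begin{equation}
\label{holder}
\|f\|_\infty\leq C,\qquad |f(x)-f(y)|\leq C|x-y|^{\bar t},\qquad \|Q\bff-f\|_2\leq Cn^{-\bar t}.
\end{equation}

Section~\ref{main} states the theorems and proves them from auxiliary results, which are established in
Section~\ref{aux}.

\section{The largest admissible models}
\label{main}

\subsection{The main results}

For $\theta\geq0$ define
\[
\Lambda(\theta)=-\log\int e^{-\theta u^2}p(u)\,du,\qquad
\nu_\theta(du)=e^{\Lambda(\theta)-\theta u^2}p(u)\,du,\qquad
\mu(\theta)=\int u^2\,\nu_\theta(du).
\]
Given $N>0$ and $j\in\mathbb Z$, let $\theta_j$ be the solution of
\begin{equation}
\label{theta}
\theta_j/\mu(\theta_j)=(N/2^j)^{4r+2},
\end{equation}
and set
\[
v_j=b_j^2\,\mu(\theta_j),\qquad V(N)=\sum_{j\in\mathbb Z}2^jv_j^2,\qquad
H(N)=\sum_{j\in\mathbb Z}2^j\big(\Lambda(\theta_j)-\theta_j\mu(\theta_j)\big).
\]
By Lemma~\ref{tilt} these quantities are well defined, and there is a unique $N_n$ with
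\begin{equation}
\label{Nn}
V(N_n)=4\gamma\sigma_+^4\,\frac{\log n}{n^2}.
\end{equation}
The same lemma gives $H(N_n)\simeq N_n\simeq(n^2/\log n)^{1/(4r+1)}$. In particular $N_n=o(n)$ exactly when
$r\geq1/4$.

\begin{theorem}
\label{thm1}
Let $s>r\geq1/4$, with known or unknown variance.
\begin{itemize}
\item Every admissible sequence satisfies $\Ex(\Pn)\leq(1+o(1))H(N_n)$.
\item There is an admissible sequence with $\Ex(\Pn)=(1+o(1))H(N_n)$. It has the form \eqref{sep}, where
$\mathbb F(f,g)$ is a Hilbert seminorm of $f-g$ which depends on $n$.
\end{itemize}
In the white noise model $dY=f\,dx+\sigma_+n^{-1/2}dW$, both statements hold for all $s>r>0$.
\end{theorem}

The formula has a simple reading. Replacing $p$ by $\nu_{\theta_j}$ at level $j$ reduces the variance of the
coefficients to $v_j$, at a total cost of about $H(N)$ in relative entropy. Equation~\eqref{Nn} marks the point
where the resulting random function escapes all tests of level $n^{-\gamma}$. Equation~\eqref{theta} is the
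Lagrange condition for reaching this point at the lowest cost.

\begin{theorem}
\label{thm2}
Let $0<r<1/4$ and $s>r$, in the model \eqref{model}.
\begin{itemize}
\item Assume the variance is known, and let
\[
\Ex_n^*=\begin{cases}(\frac14-r)\,n\log n-\frac14\,n\log\log n&\text{if }s\geq1/4,\\[2pt]
(s-r)\,n\log n&\text{if }s<1/4.\end{cases}
\]
Every admissible sequence satisfies $\Ex(\Pn)\leq\Ex_n^*+Cn$, and some admissible sequence satisfies
$\Ex(\Pn)\geq\Ex_n^*-Cn$.
\item Assume the variance is unknown. Every admissible sequence satisfies $\Ex(\Pn)\leq Cn$, and some admissible
sequence satisfies $\Ex(\Pn)\geq cn$.
\end{itemize}
\end{theorem}

The order found in Theorem~\ref{thm1} can be reached for a whole interval of regularities at once.

\begin{theorem}
\label{thm3}
Let $s>r\geq1/4$, assume the variance is known, and put $D_t=(n^2/\log n)^{1/(4t+1)}$. There are Borel sets
$\Sigma(s)\subset\Pn\subset\Sigma(r)$, bands satisfying \eqref{honest} and a constant $L$ such that, for large $n$
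and all $t\in[r,s]$,
\[
\sup_{f\in\Sigma(t)}E_{f,\sigma}|C_n|\leq Lr_n(t),\qquad \Pi_t\big(\Sigma(t)\setminus\Pn\big)\leq e^{-cD_t}.
\]
For each fixed $t\in[r,s)$, the order $D_t$ cannot be improved.
\end{theorem}

\subsection{Proof of the lower bounds on the excluded volume}

Let $\Pn$ be admissible, with bands $C_n$. We single out one coefficient on which the data carry only a bounded
amount of information. Let $j_*$ be the largest integer with $2^{j_*}\leq n^{1/(2r+1)}$, and let
$\psi_*=b_{j_*}\psi_{j_*0}$. Then
\[
h_n:=\|\psi_*\|_\infty\simeq n^{-r/(2r+1)},\qquad |\boldsymbol\psi_*|^2\leq Ch_n^2\,n2^{-j_*}\leq C.
\]
Under $\Pi$ we have $f=g+\xi\psi_*$, where $g$ is orthogonal to $\psi_*$, and $\xi$ is independent of $g$ with
density $p$. Call $\Pi^0$ the law of $g$.

Let $\Omega_n=\{|C_n|>h_n/\log n\}$ be the event that the band is wide. By \eqref{adapt} and Markov's inequality,
\begin{equation}
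\label{wide}
\sup_{g\in\Sigma(s),\,\sigma}P_{g,\sigma}(\Omega_n)\leq C(\log n)^2\,n^{-\gamma}.
\end{equation}

\begin{lemma}
\label{reduc}
Fix $\sigma\in[\sigma_-,\sigma_+]$. Let $\Pi'=\Pi'_n$ be laws on $\{g\in\Sigma(r):\langle g,\psi_*\rangle=0\}$
such that the mixtures $P'=\int P_{g,\sigma}\,\Pi'(dg)$ satisfy $P'(\Omega_n)\to0$. If $g\sim\Pi'$ and $\xi\sim p$
are independent, then $g+\xi\psi_*\notin\Pn$ with probability tending to one.

If moreover $\Pi'\ll\Pi^0$, and $\log(d\Pi'/d\Pi^0)\leq\mathcal H_n$ with $\Pi'$-probability tending to one, then
$\Ex(\Pn)\leq\mathcal H_n+\log2$ for large $n$.
\end{lemma}

\begin{proof}
Write $f=g+\xi\psi_*$. The second moment of $dP_{f,\sigma}/dP_{g,\sigma}$ under $P_{g,\sigma}$ is
$\exp(\xi^2|\boldsymbol\psi_*|^2/\sigma^2)\leq C$. By the Cauchy--Schwarz inequality,
\[
P_{f,\sigma}(f\in C_n)\leq C\,P_{g,\sigma}(g+\xi\psi_*\in C_n)^{1/2}.
\]
On the right-hand side, the law of the data does not depend on $\xi$. Given $g$ and the data, coverage at a point
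where $|\psi_*|=h_n$ confines $\xi$ to an interval of length at most $|C_n|/h_n$. By Fubini's theorem and Jensen's
inequality, the average of $P_{f,\sigma}(f\in C_n)$ over $g$ and $\xi$ is therefore at most
\[
C\big(P'(\Omega_n)+\|p\|_\infty/\log n\big)^{1/2}\to0.
\]
By \eqref{honest}, this average is at least $1-\alpha-o(1)$ times the probability that $f\in\Pn$. This proves the
first statement.

For the second, the event $\{f\notin\Pn,\ (d\Pi'/d\Pi^0)(g)\leq e^{\mathcal H_n}\}$ has probability at least $1/2$
for large $n$. Its probability under $\Pi$ is then at least $e^{-\mathcal H_n}/2$.
\end{proof}

It remains to find laws $\Pi'$ with $\mathcal H_n$ as small as possible. Put
\[
\tau_n=(\log n/n)^{1/4}\ \text{ if }s\geq1/4,\qquad \tau_n=n^{-s}\ \text{ if }s<1/4,
\]
so that $\Ex_n^*=n\log(n^{-r}/\tau_n)$. The next proposition is proved in Section~\ref{priors}.

\begin{proposition}
\label{prior}
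Under \eqref{wide}, all the assumptions of Lemma~\ref{reduc} can be met with
\begin{itemize}
\item[(i)] $\mathcal H_n=(1+\epsilon)H((1+\epsilon)N_n)$, for any fixed $\epsilon\in(0,1)$, if $r\geq1/4$;
\item[(ii)] $\mathcal H_n=n\log(n^{-r}/\tau_n)+Cn$, if $r<1/4$;
\item[(iii)] $\mathcal H_n=Cn$, if the variance is unknown.
\end{itemize}
\end{proposition}

The first statement of Theorem~\ref{thm1} follows from (i) on letting $\epsilon\to0$, by Lemma~\ref{tilt}(c).
The upper bounds on $\Ex(\Pn)$ in Theorem~\ref{thm2} follow from (ii) and (iii). The last statement of
Theorem~\ref{thm3} follows from Theorem~\ref{thm1}, applied to the pair $t<s$ and the model $\Pn\cap\Sigma(t)$.

\subsection{Proof of the upper bounds on the excluded volume}

\subsubsection{Construction of $C_n$}

For $t=r,s$, the local polynomial estimator $f_{n,t}$ of degree $\lceil s\rceil$ and bandwidth
$(\log n/n)^{1/(2t+1)}$ does not use $\sigma$. It satisfies $E_{f,\sigma}\|f_{n,t}-f\|_\infty\leq Cr_n(t)$ for
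$f\in\Sigma(t)$ and $\sigma\leq\sigma_+$, see \cite[Theorem 1.8]{Tsy} and \cite[Theorem 3]{MM}.

\begin{lemma}
\label{band}
A sequence $\Sigma(s)\subset\Pn\subset\Sigma(r)$ of Borel sets is admissible if there are tests
$\Psi_n\in\{0,1\}$ with
\begin{equation}
\label{test}
\sup_{f\in\Sigma(s),\,\sigma}P_{f,\sigma}(\Psi_n=1)\leq Cn^{-\gamma},\qquad
\sup_{f\in\Pn\setminus\Sigma(s),\,\sigma}P_{f,\sigma}(\Psi_n=0)\to0.
\end{equation}
\end{lemma}

\begin{proof}
Take $C_n=f_{n,s}\pm L'r_n(s)$ if $\Psi_n=0$, and $C_n=f_{n,r}\pm L'r_n(r)$ if $\Psi_n=1$. For $L'$ large,
Markov's inequality gives \eqref{honest}. Since $n^{-\gamma}r_n(r)\leq r_n(s)$, we also have \eqref{adapt}.
\end{proof}

For known variance, the test of \cite{MM} satisfies \eqref{test} on the sup-norm model with
$\rho_n=\lambda r_n(r)$. By taking the maximum of two tests, one can add that model to any of those in
Sections~\ref{above} and \ref{below}. No function retained in \cite{MM} has to be given up.

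\subsubsection{The case $r\geq1/4$}
\label{above}

Fix $\epsilon\in(0,1)$, and compute $\theta_j$ and $v_j$ with $N=N_n/(1+\epsilon)$. Let
$W=\{j:|j-\log_2N|\leq K\}$, and let $V_W$, $H_W$ be the sums $V(N)$, $H(N)$ restricted to $W$. By
Lemma~\ref{tilt} we can fix $K$ and $\kappa<1$, depending on $\epsilon$ but not on $n$, such that
\begin{equation}
\label{window}
V(N_n)\leq\kappa^2V_W,\qquad H_W\geq(1-\epsilon)H(N).
\end{equation}
In this section the constants may depend on $\epsilon$. We have
\begin{equation}
\label{orders}
V_W\simeq N^{-4r-1}\simeq\frac{\log n}{n^2},\qquad \max_jv_j\leq CN^{-2r-1}\leq CN^{2r}V_W.
\end{equation}

\emph{The model.} Define the seminorm
\[
\|f\|_W^2=\sum_{j\in W}v_j\,e_j(f).
\]
Since $e_j\leq B^22^{-2jt}$ on $\Sigma(t)$, \eqref{orders} gives $\|f\|_W^2\leq CV_W$ on $\Sigma(r)$, and
\[
\eta_n:=\sup_{g\in\Sigma(s)}\|g\|_W=o(V_W^{1/2}).
\]
Let $\Pn$ be the model \eqref{sep} with $\mathbb F(f,g)=\|f-g\|_W$ and $\rho_n=V_W^{1/2}-\eta_n$. Every
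$f\in\Pn\setminus\Sigma(s)$ has $\|f\|_W^2\geq(1-o(1))V_W$, and every excluded $f$ has $\|f\|_W^2\leq V_W$.

\emph{Its exponent.} Multiply the last inequality by $N^{4r+2}/B^4$. By \eqref{theta} it becomes
\[
\sum_{j\in W}\theta_j\sum_mU_{jm}^2\leq\sum_{j\in W}2^j\theta_j\mu(\theta_j).
\]
The exponential Markov inequality gives
\[
\Pi\big(\Sigma(r)\setminus\Pn\big)\leq\exp\Big(\sum_{j\in W}2^j\big(\theta_j\mu(\theta_j)-\Lambda(\theta_j)\big)\Big)
=e^{-H_W}.
\]

\emph{The test.} Let $A$ be the symmetric matrix with $y^\top Ay=\|Qy\|_W^2$. Then $nA$ is a compression of the
operator whose non-zero eigenvalues are the $v_j$, $j\in W$, with multiplicities $2^j$. Hence $A$ has rank at most
$CN$, and
\[
\|A\|_F\leq\frac{V_W^{1/2}}n,\qquad \tr A\leq\frac{C(NV_W)^{1/2}}n,\qquad
\|A\|\log n\leq CV_W\Big(\frac{\log n}N\Big)^{1/2}=o(V_W).
\]
Let $T=Y^\top AY-\hat\sigma^2\tr A$, with the estimator $\hat\sigma^2$ of Corollary~\ref{cor}.

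Take any $f\in\Sigma(r)$. We have $n^{-\bar r}=o(N^{-r})$. For $r\leq1/2$ this is because $N=o(n)$, and for
$r>1/2$ it is because $N^r=o(n^{1/2})$. By \eqref{holder} and \eqref{orders},
$\|Q\bff-f\|_W=o(V_W^{1/2})$, and so
\[
\bff^\top A\bff=\|f\|_W^2+o(V_W).
\]
Since $\bar r\geq1/4$, Corollary~\ref{cor} shows that with probability at least $1-4/n$,
\[
|\hat\sigma^2-\sigma^2|\tr A\leq C(N/n)^{1/2}V_W=o(V_W).
\]
Now apply Lemma~\ref{quad}, and then \eqref{Nn} and \eqref{window}. For $0<x\leq\log n$, with probability at least
$1-4e^{-x}-4/n$,
\[
\big|T-\|f\|_W^2\big|\leq\frac{2\sigma_+^2(xV_W)^{1/2}}n+o(V_W)
\leq\Big(\kappa\Big(\frac x{\gamma\log n}\Big)^{1/2}+o(1)\Big)V_W,
\]
uniformly in $f$ and $\sigma$.

Let $\Psi_n=1$ when $T>(1+\kappa)V_W/2$. Taking $x=\gamma\log n$ bounds the first error in \eqref{test} by
$8n^{-\gamma}$ for large $n$. Taking $x=(\log n)^{1/2}$ shows that the second error tends to zero.

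The constant $8$ does not depend on $\epsilon$. We may therefore let $\epsilon=\epsilon_n$ tend to zero slowly
enough for \eqref{test} to remain true. Then $H_W\geq(1-o(1))H(N_n)$ by \eqref{window} and Lemma~\ref{tilt}(c).
This proves Theorem~\ref{thm1} for the model \eqref{model}.

\subsubsection{The case $r<1/4$}
\label{below}

\emph{Known variance.} Let $k_n=\lceil\log_2n\rceil$. For $0\leq k\leq k_n$, cut $\{1,\dots,n\}$ into consecutive
blocks of length $2^k$, the last one possibly shorter. Let $F_k\subset\mathbb R^n$ be the space of vectors which
are constant on each block, and let $F_{k_n+1}=\{0\}$. These spaces decrease with $k$, and $\dim F_k\leq Cn2^{-k}$.
With $R_k$ the orthogonal projection on $F_k^\perp$, put
\[
A=\sum_{k=1}^{k_n+1}8^{-k}R_k,\qquad q(f)=\bff^\top A\bff.
\]
On $F_{k-1}\cap F_k^\perp$, the matrix $A$ acts as a scalar in $[8^{-k},1]$. Therefore
\[
\|A\|\leq1,\qquad\|A\|_F\leq\sqrt n,\qquad \log\det A\geq-Cn\sum_{k\geq1}k2^{-k}\geq-Cn.
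\]

For $g\in\Sigma(s)$, \eqref{holder} and $n^{-\bar s}\leq\tau_n$ give $|R_k\bfg|\leq C\sqrt n\,2^k\tau_n$ for all
$k\leq k_n+1$. Thus $q(g)\leq C_1n\tau_n^2$. Let $T=Y^\top AY-\sigma^2\tr A$. Since
$(n\log n)^{1/2}\leq n\tau_n^2$, Lemma~\ref{quad} with $x=\log n$ shows, after increasing $C_1$, that
\[
|T-q(f)|\leq q(f)/2+C_1n\tau_n^2
\]
with probability at least $1-4/n$. The test which rejects when $T>3C_1n\tau_n^2$ then satisfies \eqref{test} for
\[
\Pn=\Sigma(s)\cup\{f\in\Sigma(r):q(f)\geq10\,C_1n\tau_n^2\}.
\]
The ellipsoid $\{y:y^\top Ay<10\,C_1n\tau_n^2\}$ has Lebesgue measure at most
$(C\tau_n)^n(\det A)^{-1/2}$. By Lemma~\ref{density}, the excluded volume is at most $(C\tau_nn^r)^n$. This is the
bound $\Ex(\Pn)\geq\Ex_n^*-Cn$.

\emph{Unknown variance.} For $t\in[r,s]$ and $j\geq j_0$, define
\[
\mathcal G(t,j)=\big\{f\in\Sigma(t):\ e_j(f)\geq\tfrac12\mu(0)B^22^{-2jt}\big\}.
\]
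Hoeffding's inequality gives
\begin{equation}
\label{hoeff}
\Pi_t\big(\Sigma(t)\setminus\mathcal G(t,j)\big)\leq\exp\big(-\mu(0)^2\,2^{j-1}\big).
\end{equation}
Let $\epsilon n/2<2^j\leq\epsilon n$ and $\Pn=\Sigma(s)\cup\mathcal G(r,j)$. We use the statistic $T_j$ of
Corollary~\ref{cor}, with $t=r$. Since $r<1/4$, we have $u_j\leq n^{-2r}$. On the event of that corollary,
$T_j\leq3C_2n^{-2r}$ if $f\in\Sigma(s)$, whereas
\[
T_j\geq\big(\tfrac18\mu(0)B^2\epsilon^{-2r}-2C_2\big)n^{-2r}\qquad\text{if }f\in\mathcal G(r,j).
\]
For a small fixed $\epsilon$, rejecting when $T_j>3C_2n^{-2r}$ gives \eqref{test}. By \eqref{hoeff},
$\Ex(\Pn)\geq cn$. Theorem~\ref{thm2} is proved.

\subsubsection{An interval of regularities}

By \cite[Theorem 1]{MM} there is an estimator $\hat f_n$ with $E_{f,\sigma}\|\hat f_n-f\|_\infty\leq Cr_n(t)$ for
all $t\in[r,s]$ and $f\in\Sigma(t)$. Consider the statistics $T_j$ of Corollary~\ref{cor}, and call a level
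significant if $T_j>Mu_j$, where $M=3B^2+2C_2$. Let $\hat t$ be the largest $t'\in[r,s]$ such that every
significant level has $2^j\leq D_{t'}$, with $\hat t=r$ if there is no such $t'$. Define $j(t)$ by
$\epsilon D_t/2<2^{j(t)}\leq\epsilon D_t$, and set
\[
C_n=\hat f_n\pm L'r_n(\hat t),\qquad \Pn=\Sigma(s)\cup\bigcup_{t\in[r,s]}\mathcal G(t,j(t)).
\]
This set is $\sigma$-compact, and \eqref{hoeff} gives the volume bound of Theorem~\ref{thm3}.

Let $f\in\Sigma(t)$, and work on the event of Corollary~\ref{cor}. Since $t\geq1/4$,
\[
n^{-2\bar t}\leq D_t^{-2t}=(D_t\log n)^{1/2}/n.
\]
If $2^j\geq D_t$, it follows that $e_j(f)\leq B^2u_j$ and $T_j\leq Mu_j$. Hence $\hat t\geq t$. The complementary
event has probability at most $C/n$, so $E_{f,\sigma}|C_n|\leq2L'(r_n(t)+C/n)$, which proves adaptivity.

If in addition $f\in\mathcal G(t,j(t))$, then for a small fixed $\epsilon$,
\[
T_{j(t)}\geq\big(\tfrac18\mu(0)B^2\epsilon^{-2r}-2C_2\big)D_t^{-2t}>Mu_{j(t)}.
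\]
Thus $D_{\hat t}\geq\epsilon D_t/2$. This gives $\hat t-t\leq C/\log n$, and so $r_n(\hat t)\geq cr_n(t)$. For
$f\in\Sigma(s)$ we always have $r_n(\hat t)\geq r_n(s)$. In both cases Markov's inequality yields \eqref{honest}
for $L'$ large, and Theorem~\ref{thm3} is proved.

\subsection{The white noise model}

Let $\bff$ now denote $\sqrt n$ times the sequence of coefficients of $f$, and let $Q$ be $n^{-1/2}$ times the
synthesis map. The observation is again $Y=\bff+\varepsilon$, with independent $\mathcal N(0,\sigma_+^2)$ errors,
and now $Q\bff=f$ and $|\bff|^2=n\|f\|_2^2$. Lemma~\ref{reduc} is unchanged. Lemma~\ref{band} holds with the
truncated wavelet series as estimators \cite[Chapter 5]{GNbook}.

In Section~\ref{above}, the assumption $r\geq1/4$ served only to control $Q\bff-f$ and $\hat\sigma^2-\sigma^2$.
Both vanish here if we take $\hat\sigma=\sigma_+$. In the proof of Proposition~\ref{prior}(i), it serves only to
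obtain $n'\sim n$ in \eqref{nprime}, and \eqref{Gamma}. Here $n'=n$, and $G_j$ is $n$ times a coordinate
projection of rank $2^j$, which gives \eqref{Gamma} for every $r$. Lemma~\ref{chi} extends to infinite sequences,
because the likelihood ratios of the initial segments form a martingale bounded in $L^2$. The proof of
Theorem~\ref{thm1} therefore applies for all $r>0$.

\section{Auxiliary results}
\label{aux}

We first study the laws $\nu_\theta$ and the functions $V$ and $H$. Section~\ref{volumes} estimates volumes of
small balls and the density of $\bff$, which is how the grid enters when $r<1/4$. Section~\ref{priors} constructs
the laws used in the lower bounds, and Section~\ref{conc} contains the deviation bounds for the tests.

\subsection{The tilted laws}

\begin{lemma}
\label{tilt}
\begin{itemize}
\item[(a)] The function $\mu$ is continuous and strictly decreasing, and $\mu(\theta)\simeq(1+\theta)^{-1}$. For a
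constant $C_0$, all $\theta\geq0$ and all $k\geq1$, $\int u^{2k}d\nu_\theta\leq k!\,(C_0\mu(\theta))^k$.
\item[(b)] The functions $V$ and $H$ are continuous, $V$ is strictly decreasing, and
\[
V(N)\simeq N^{-4r-1},\qquad H(N)\simeq N,\qquad \sup_jv_j\leq CN^{-2r-1}.
\]
The terms with $|j-\log_2N|>K$ make up at most a fraction $C2^{-K/2}$ of each of the two sums.
\item[(c)] For each $\epsilon>0$ there is $\delta\in(0,1)$ with $V((1+\epsilon)N)\leq(1-\delta)V(N)$ for all $N$.
As $\epsilon\to0$, $H((1+\epsilon)N)/H(N)\to1$ uniformly in $N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $p\simeq1$, we have $e^{-\Lambda(\theta)}\geq c(1+\theta)^{-1/2}$. The density of $\nu_\theta$ is thus at
most $C(1+\theta)^{1/2}e^{-(1+\theta)u^2}$, which gives $\int u^{2k}d\nu_\theta\leq Ck!\,(1+\theta)^{-k}$. A
density bounded by $C(1+\theta)^{1/2}$ has second moment at least $c/(1+\theta)$. Finally, $-\mu'(\theta)$ is the
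variance of $u^2$ under $\nu_\theta$, and is positive.

(b) By (a), $\theta\mapsto\theta/\mu(\theta)$ is an increasing homeomorphism of $[0,\infty)$. So $\theta_j$ is well
defined, continuous and strictly increasing in $N$. With $z=2^j/N$ we have
$\theta_j(1+\theta_j)\simeq z^{-4r-2}$, whence $\mu(\theta_j)\simeq\min(1,z^{2r+1})$ and
\[
v_j\simeq N^{-2r-1}\min(1,z^{-2r-1}),\qquad 2^jv_j^2\simeq N^{-4r-1}\min(z,z^{-4r-1}).
\]
The number $\Lambda(\theta)-\theta\mu(\theta)$ is the relative entropy of $\nu_\theta$ with respect to $\nu_0$. For
$\theta>0$ it is positive, and it is at most $\Lambda(\theta)\leq\min(\theta,C+\log(1+\theta))$. The $j$-th term of
$H(N)$ is therefore positive and at most $CN\min(z^{1/2},z^{-4r-1})$. Both series converge locally uniformly.
A shift of the index gives
\begin{equation}
\label{scale}
V(2N)=2^{-4r-1}V(N),\qquad H(2N)=2H(N),
\end{equation}
and all the claims follow.

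(c) By \eqref{scale} it suffices to consider $N\in[1,2]$, where the claims follow from (b) by compactness.
\end{proof}

\subsection{Volume estimates}
\label{volumes}

\begin{lemma}
\label{ball}
For small $\rho>0$, with $\Pi$-probability at least $\exp(-C\rho^{-1/r})$, every subseries of the wavelet series of
$f$ has sup-norm less than $\rho$.
\end{lemma}

\begin{proof}
Given $J\geq j_0$, require $|U_m|\leq2^{-Jr}$, and $|U_{jm}|\leq2^{-(J-j)(r+1)}$ for $j\leq J$. Minus the logarithm
of the probability of this event is at most
\[
CJ+C\sum_{j\leq J}2^j(1+J-j)\leq C2^J.
\]
On this event, every subseries is bounded by
$C2^{-Jr}\sum_{j\leq J}2^{j-J}+C\sum_{j>J}2^{-jr}\leq C2^{-Jr}$. Take the least $J$ for which this bound is smaller
than $\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{crown}]
Since $0\in\Sigma(s)$ and $\Pi(\Sigma(s))=0$, Lemma~\ref{ball} gives $\Ex(\Pn)\leq C\rho_n^{-1/r}$. Conversely,
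$\|\psi_{jm}\|_1\leq C2^{-j/2}$, so every excluded $f$ satisfies
\begin{equation}
\label{coef}
|\langle f,\psi_{jm}\rangle|\leq B2^{-j(s+1/2)}+C2^{-j/2}\rho_n.
\end{equation}
The right-hand side is at most $b_j/2$ at some level with $2^j\simeq\rho_n^{-1/r}$. At that level all the
$|U_{jm}|$ are at most $1/2$, an event of probability at most $\exp(-c2^j)$.

If $\Pn$ is admissible, apply the first statement of Lemma~\ref{reduc} with $g=0$. It shows that $\xi\psi_*$ is
excluded for some $|\xi|\geq1/2$. Then \eqref{coef} at level $j_*$ gives $\rho_n\geq cn^{-r/(2r+1)}$, and
Lemma~\ref{ball} concludes the proof.
\end{proof}

\begin{lemma}
\label{density}
There is $c_1>0$ with the following properties. Under $\Pi$ and under $\Pi^0$, the vector of values on the grid has
a density which is at most $(Cn^r)^n$ everywhere, and at least $(cn^r)^n$ on $[-c_1n^{-r},c_1n^{-r}]^n$. Every
$y\in[-c_1n^{-s},c_1n^{-s}]^n$ equals $\bfg$ for some $g\in\Sigma(s)$.
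\end{lemma}

\begin{proof}
Let $S_j(x)=\sum_m\phi_{jm}(x)^2\leq C2^j$. In the identity $1=\sum_m\langle1,\phi_{jm}\rangle\phi_{jm}(x)$, a
bounded number of terms are non-zero, and $|\langle1,\phi_{jm}\rangle|\leq C2^{-j/2}$. Hence $S_j(x)\geq c2^j$ for
all $x\in[0,1]$.

Choose $j_1$ with $2^{j_1}\simeq n$ such that all wavelets of level at least $j_1$ are supported in intervals of
length less than $1/n$. The function $S_j$ does not depend on the choice of an orthonormal basis of
$\mathcal V_j$. For a large fixed $k$ we thus have
\[
\sum_{j_1\leq j<j_1+k}\sum_m\psi_{jm}(x_i)^2=S_{j_1+k}(x_i)-S_{j_1}(x_i)\geq2^{j_1}.
\]
This sum has a bounded number of non-zero terms. For each $i$ there is therefore a wavelet $\psi_{(i)}$, of a level
with $2^j\simeq n$, such that $|\psi_{(i)}(x_i)|\simeq\sqrt n$. It vanishes at the other design points. These $n$
wavelets are distinct, and for large $n$ none has level $j_*$.

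Let $U_{(i)}$ be the corresponding variables, and let $f_0$ be the rest of the random series. The value at $x_i$ is
$f_0(x_i)+a_iU_{(i)}$, with deterministic $|a_i|\simeq n^{-r}$. The density at $y$ is consequently
\[
E\prod_{i=1}^n\frac1{|a_i|}\,p\Big(\frac{y_i-f_0(x_i)}{a_i}\Big),
\]
and the upper bound follows. Take $2c_1n^{-r}\leq\min_i|a_i|$. If $\max_i|y_i|\leq c_1n^{-r}$, the product is at
least $(cn^r)^n$ on the event $\|f_0\|_\infty\leq c_1n^{-r}$. By Lemma~\ref{ball} this event has probability at
least $e^{-Cn}$, which gives the lower bound.

Finally, $g=\sum_iy_i\psi_{(i)}/\psi_{(i)}(x_i)$ interpolates $y$. If $\max_i|y_i|\leq c_1n^{-s}$, its coefficients
are at most $Cc_1n^{-s-1/2}$, so $g\in\Sigma(s)$ for $c_1$ small enough.
\end{proof}

\subsection{Proof of Proposition~\ref{prior}}
\label{priors}

We use two bounds on Gaussian mixtures. The first is a second moment bound and applies to any design. Used alone,
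it would lose a factor $2$ in \eqref{Nn}. The second uses a moment of order close to $1$, and gives the exact
constant.

\begin{lemma}
\label{chi}
Let $X$ be a random vector, independent of $\varepsilon\sim\mathcal N(0,\sigma^2I)$. Assume that
$Ee^{a^\top X}\leq e^{a^\top\Gamma a/2}$ for all $a$, where $\Gamma$ is positive semidefinite and
$\|\Gamma\|\leq\sigma^2/2$. Then for every vector $y$ and every Borel set $\Omega$,
\[
P(y+X+\varepsilon\in\Omega)^2\leq\exp\big(\|\Gamma\|_F^2/\sigma^4\big)\,P(y+\varepsilon\in\Omega).
\]
\end{lemma}

\begin{proof}
By scaling, take $\sigma=1$. Let $X'$ be a copy of $X$ and $Z$ a standard Gaussian vector, all three independent.
The second moment of the likelihood ratio is
\[
Ee^{X^\top X'}\leq Ee^{X^\top\Gamma X/2}=Ee^{X^\top\Gamma^{1/2}Z}\leq Ee^{Z^\top\Gamma^2Z/2}
=\det(I-\Gamma^2)^{-1/2}\leq e^{\|\Gamma\|_F^2}.
\]
The claim follows from the Cauchy--Schwarz inequality.
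\end{proof}

\begin{lemma}
\label{renyi}
Let $\zeta$ be a symmetric random variable with $E\zeta^2=w$ and $E\zeta^{2k}\leq k!\,(C_0w)^k$ for all $k\geq1$.
Let $Z\sim\mathcal N(0,1)$ be independent of $\zeta$, and let $\ell$ be the density of the law of $\zeta+Z$ with
respect to that of $Z$. For fixed $1<\beta\leq2$ and small $w$,
\[
E\,\ell(Z)^\beta\leq1+\tfrac14\beta(\beta-1)w^2+Cw^3.
\]
\end{lemma}

\begin{proof}
We have $\ell(z)=E[e^{-\zeta^2/2}\cosh(\zeta z)]$. Put $\Delta=\ell(Z)-1$, so that $E\Delta=0$. With $\zeta'$ an
independent copy of $\zeta$,
\[
E\Delta^2=Ee^{\zeta\zeta'}-1=\sum_{k\geq1}\frac{(E\zeta^{2k})^2}{(2k)!}\leq\frac{w^2}2+Cw^4.
\]
Since $(2k)!\geq2^k(k!)^2$, we have $E\cosh(\zeta z)\leq e^{C_0wz^2/2}$. Hence
$-w/2\leq\Delta\leq e^{C_0wZ^2/2}-1$, and $E|\Delta|^3\leq Cw^3$. It remains to use the inequality
$(1+x)^\beta\leq1+\beta x+\frac12\beta(\beta-1)x^2+C|x|^3$, valid for $x\geq-1$.
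\end{proof}

\subsubsection{Proof of (i)}

Take $\sigma=\sigma_+$, and compute $\theta_j$ and $v_j$ with $N=(1+\epsilon)N_n$. By Lemma~\ref{tilt}(c),
$V(N)\leq(1-\delta)V(N_n)$. Let $K\geq1$ be a constant, to be chosen last, and let $J$ be the largest integer with
$2^J\leq2^KN$. Since $r\geq1/4$, we have $2^J=o(n)$.

Under $\Pi'$ the coordinates are independent, and $U_{j_*0}=0$. The other $U_{jm}$ have law $\nu_{\theta_j}$ for
$j\leq J$, and density $p$ for $j>J$. The $U_m$ have law $\nu_{n^2}$.

\emph{The density.} The variable $\log(d\Pi'/d\Pi^0)$ is a sum of $O(N)$ independent terms of the form
$\Lambda(\theta)-\theta U^2$. Under $\Pi'$ their variances are bounded, by Lemma~\ref{tilt}(a), and the sum of their
means is at most $H(N)+C\log n$. As $H(N)\simeq N$, Chebyshev's inequality shows that the sum is at most
$(1+\epsilon)H(N)$ with probability tending to one.

\emph{The levels up to $J$.} Write $g=g_1+g_2$, where $g_1$ is the projection on $\mathcal V_{J+1}$, and let $P_1$
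be the mixture of the laws $P_{g_1,\sigma}$. Every $h\in\mathcal V_{J+1}$ satisfies
$\|Q\mathbf h-h\|_2\leq\|h'\|_2/n$. Therefore
\begin{equation}
\label{nprime}
|\mathbf h|^2\leq n'\|h\|_2^2,\qquad n'=n(1+C2^J/n)^2\sim n.
\end{equation}
Let $\zeta$ be the vector of coefficients of $g_1$, multiplied by $\sqrt{n'}/\sigma$. By \eqref{nprime},
$\bfg_1/\sigma=M\zeta$ for a fixed matrix $M$ with $\|M\|\leq1$. If $Z$ and $Z'$ are independent standard Gaussian
vectors, then
\[
M(\zeta+Z)+(I-MM^\top)^{1/2}Z'
\]
has, given $\zeta$, the law of $Y/\sigma$ under $P_{g_1,\sigma}$. There is thus a function $\varphi$ with values in
$[0,1]$ such that $P_1(\Omega_n)=E\varphi(\zeta+Z)$ and $P_{0,\sigma}(\Omega_n)=E\varphi(Z)$.

The coordinates of $\zeta$ are independent and satisfy the assumptions of Lemma~\ref{renyi}. Their variances $w$
are at most $n'v_j/\sigma^2$ at level $j$, and are $O(1/n)$ for the scaling functions. By Lemma~\ref{tilt}(b) and
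\eqref{Nn},
\[
\max w\leq CnN^{-2r-1}\leq C\Big(\frac{\log n}N\Big)^{1/2}\to0,\qquad
\sum w^2\leq(1-\delta+o(1))\,4\gamma\log n.
\]
Apply Hölder's inequality with exponent $\beta=1+\delta$, then Lemma~\ref{renyi} and \eqref{wide}:
\begin{align*}
\log P_1(\Omega_n)
&\leq\frac{\beta-1}\beta\Big((1+o(1))\frac\beta4\sum w^2+\log P_{0,\sigma}(\Omega_n)\Big)\\
&\leq\frac\delta{1+\delta}\big(-\delta^2+o(1)\big)\gamma\log n.
\end{align*}
Thus $P_1(\Omega_n)\leq n^{-\gamma\delta^3/2}$ for large $n$. This exponent does not depend on $K$.

\emph{The levels above $J$.} These include the levels which the grid does not resolve. Their coefficients are
independent, symmetric and bounded by $b_j$. So $X=\bfg_2$ satisfies the exponential bound of Lemma~\ref{chi} with
\[
\Gamma=\sum_{j>J}b_j^2G_j,\qquad (G_j)_{ik}=\sum_m\psi_{jm}(x_i)\psi_{jm}(x_k).
\]
The entries of $G_j$ are at most $C2^j$ in absolute value, and each row has at most $C(1+n2^{-j})$ non-zero
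entries. Hence $\|G_j\|\leq C(2^j+n)$ and $\|G_j\|_F\leq C(\sqrt n\,2^j+n2^{j/2})$. Summing over $j$ and using
$2^J\leq n$, we obtain
\begin{equation}
\label{Gamma}
\|\Gamma\|\leq Cn2^{-J(2r+1)}\to0,\qquad \|\Gamma\|_F^2\leq Cn^22^{-J(4r+1)}\leq C2^{-K}\log n,
\end{equation}
with $C$ independent of $K$. Apply Lemma~\ref{chi} with $y=\bfg_1$, and average over $g_1$ by Jensen's inequality:
\[
P'(\Omega_n)^2\leq n^{C2^{-K}}P_1(\Omega_n)\leq n^{C2^{-K}-\gamma\delta^3/2}.
\]
For $K$ large this tends to zero, which proves (i).

\subsubsection{Proof of (ii) and (iii)}

Let $\pi_0$ be the density of $\bfg$ under $\Pi^0$, and let $\pi$ be a bounded probability density supported in
$[-c_1n^{-r},c_1n^{-r}]^n$. Define $\Pi'$ by $d\Pi'/d\Pi^0=\pi(\bfg)/\pi_0(\bfg)$. Then $\bfg$ has density $\pi$
under $\Pi'$, and Lemma~\ref{density} gives
\begin{equation}
\label{lift}
d\Pi'/d\Pi^0\leq\|\pi\|_\infty\,(Cn^{-r})^n.
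\end{equation}

For (ii), take $\sigma=\sigma_+$ and let $\pi$ be uniform on $[-a\tau_n,a\tau_n]^n$, for a small fixed
$a\leq c_1$. This is allowed because $\tau_n=o(n^{-r})$, and \eqref{lift} gives the stated $\mathcal H_n$. If
$s<1/4$, the last statement of Lemma~\ref{density} shows that $P'$ is a mixture of laws $P_{g,\sigma}$ with
$g\in\Sigma(s)$. Then $P'(\Omega_n)\to0$ by \eqref{wide}. If $s\geq1/4$, Lemma~\ref{chi} with
$\Gamma=a^2\tau_n^2I$ gives
\[
P'(\Omega_n)^2\leq n^{a^4/\sigma^4}P_{0,\sigma}(\Omega_n),
\]
which tends to zero when $a^4<\gamma\sigma^4$.

For (iii), fix an integer $k\geq1/r$. There is a bounded probability density $\pi_1$, supported in some interval
$[-T,T]$, with the same moments as $\mathcal N(0,1)$ up to order $k$. To see this, restrict the Gaussian density to
$[-T,T]$, and add on $[-1,1]$ the polynomial of degree at most $k$ which restores the moments of orders
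$0,\dots,k$. This polynomial tends to zero as $T\to\infty$, so the sum is non-negative for large $T$.

Let $\omega=c_1n^{-r}/T$, and let $\pi$ be the density of $\omega(\zeta_1,\dots,\zeta_n)$, where the $\zeta_i$ are
independent with density $\pi_1$. Then \eqref{lift} gives $\mathcal H_n=Cn$.

Take $\sigma=\sigma_-$, and let $\chi$ be the $\mathcal N(0,\sigma_-^2)$ density. By Taylor's formula,
\[
\Big\|\chi(\cdot-u)-\sum_{l\leq k}\frac{(-u)^l}{l!}\chi^{(l)}\Big\|_{L^1(\mathbb R)}\leq C|u|^{k+1}.
\]
Average this over $u=\omega\zeta_i$ and over $u\sim\mathcal N(0,\omega^2)$. Since the moments agree, the law of
$\omega\zeta_i+\varepsilon_i$ is within $C\omega^{k+1}$ in total variation of $\mathcal N(0,\tilde\sigma^2)$, where
$\tilde\sigma^2=\sigma_-^2+\omega^2$. For large $n$ we have $\tilde\sigma\leq\sigma_+$, so \eqref{wide} yields
\[
P'(\Omega_n)\leq P_{0,\tilde\sigma}(\Omega_n)+Cn\omega^{k+1}\to0.
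\]
This completes the proof of Proposition~\ref{prior}.

\subsection{A concentration inequality}
\label{conc}

\begin{lemma}
\label{quad}
Let $A$ be positive semidefinite, $q=\bff^\top A\bff$ and $x>0$. With $P_{f,\sigma}$-probability at least
$1-4e^{-x}$,
\[
|Y^\top AY-\sigma^2\tr A-q|\leq2\sigma^2\|A\|_F\sqrt x+2\sigma^2\|A\|x+2\sigma\sqrt{2q\|A\|x}.
\]
\end{lemma}

\begin{proof}
The quantity to be bounded is $(\varepsilon^\top A\varepsilon-\sigma^2\tr A)+2\bff^\top A\varepsilon$. After
diagonalising $A$, Lemma 1 of Laurent and Massart \cite{LM} bounds the absolute value of the first term by
$2\sigma^2(\|A\|_F\sqrt x+\|A\|x)$, with probability at least $1-2e^{-x}$. The second term is a centred Gaussian
variable with variance at most $4\sigma^2q\|A\|$.
\end{proof}

\begin{corollary}
\label{cor}
Let $f\in\Sigma(t)$ with $t\in[r,s]$, and let $\hat\sigma^2=\frac1{2(n-1)}\sum_{i<n}(Y_{i+1}-Y_i)^2$. With
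probability at least $1-4/n$,
\[
|\hat\sigma^2-\sigma^2|\leq C\big(n^{-2\bar t}+(\log n/n)^{1/2}\big).
\]
For $\log n\leq2^j\leq n$, let $A_j$ be the symmetric matrix with $y^\top A_jy=e_j(Qy)$, and put
\[
T_j=Y^\top A_jY-\hat\sigma^2\tr A_j,\qquad u_j=(2^j\log n)^{1/2}/n.
\]
There is a constant $C_2$ such that, with probability at least $1-C/n$, for all these $j$,
\[
\tfrac14e_j(f)-C_2(u_j+n^{-2\bar t})\leq T_j\leq3e_j(f)+C_2(u_j+n^{-2\bar t}).
\]
\end{corollary}

\begin{proof}
The matrix of $\hat\sigma^2$ has trace $1$ and norm at most $2/(n-1)$. Its squared Frobenius norm is therefore at
most $2/(n-1)$, and $q\leq Cn^{-2\bar t}$ by \eqref{holder}. Lemma~\ref{quad} with $x=\log n$ gives the first
claim.

Next, $\|A_j\|\leq1/n$, $\|A_j\|_F\leq2^{j/2}/n$ and $\tr A_j\leq2^j/n$. Let $q_j=e_j(Q\bff)$. Lemma~\ref{quad}
with $x=2\log n$ and a union bound give, for all $j$ at once,
\[
|Y^\top A_jY-\sigma^2\tr A_j-q_j|\leq q_j/2+Cu_j.
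\]
By the first claim, $|\hat\sigma^2-\sigma^2|\tr A_j\leq C(n^{-2\bar t}+u_j)$. Finally, \eqref{holder} gives
$\frac12e_j(f)-Cn^{-2\bar t}\leq q_j\leq2e_j(f)+Cn^{-2\bar t}$. Combining the three bounds proves the second claim.
\end{proof}

\end{document}
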